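# Four degenerate indices can make a local Jacobian smoothing method arbitrarily slow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unit-step Jacobian smoothing method of Arenas, Martínez and Pérez, whose smoothing parameters $\mu_k>0$ are prescribed in advance. For each Kanzow–Kleinmichel complementarity function, we construct a P-matrix linear complementarity problem in four variables with the following property: for every bounded sequence $\{\mu_k\}$ and almost every starting point, the error exceeds a fixed multiple of $\sqrt{\mu_k}$ infinitely often. If all ratios $\mu_{k+1}/\mu_k$ are close to one, the error has exact order $\sqrt{\mu_k}$ at every iteration for an open set of starting points. Convergence can therefore be arbitrarily slow.

The almost-everywhere result needs four degenerate indices. With at most three, under the usual smoothness and nonsingularity hypotheses, we prove linear convergence for small parameters that do not decrease too fast. The convergence factor is independent of the sequence, although the neighborhood depends on it.

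**Keywords:** nonlinear complementarity problem; Jacobian smoothing; degenerate solution; P-matrix; lower bound.

## Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the Nonlinear Complementarity Problem (NCP) asks for a point with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$
Such problems model contact, traffic and market equilibria [1]. An index $i$ is *degenerate* at a solution $x^*$ if $x_i^*=F_i(x^*)=0$.

Kanzow and Kleinmichel [2] introduced the complementarity functions
$$\varphi(a,b)=G(a,b)-a-b,\qquad G(a,b)=\sqrt{(a-b)^2+\lambda ab},\qquad \lambda\in(0,4).$$
We fix $\lambda$ and omit it from the notation. The NCP is equivalent to $\Phi(x)=0$, where $\Phi_i(x)=\varphi(x_i,F_i(x))$. Replacing $G$ by
$$G_\mu=\sqrt{G^2+(4-\lambda)\mu},\qquad \mu>0,$$
gives smooth functions $\varphi_\mu$ and $\Phi_\mu$. A *Jacobian smoothing* step solves
$$\Phi_{\mu_k}'(x^k)(x^{k+1}-x^k)=-\Phi(x^k).\tag{1}$$

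This strategy is due to Chen, Qi and Sun [3]. Kanzow and Pieper [4] developed it for general NCPs with $\lambda=2$, and Sánchez, Pérez and Martínez [5] gave a global algorithm for the whole family. These methods adapt $\mu_k$ to the iterates and converge superlinearly or quadratically at regular solutions.

Arenas, Martínez and Pérez [6] proposed a simpler method: apply (1) with any sequence $\mu_k\to0$. Their Lemma 3.5 asserts local q-quadratic convergence. It does not hold as stated, because inequality (30) of [6] treats a limit as $\mu\to0$, proved for fixed $x$, as uniform in $x$. For $F(x)=x$, a step from $|x|\ll\sqrt\mu$ multiplies the error by about $\sqrt\lambda/2$.

That example still converges linearly. Moreover, the right-hand side of (1) is not smoothed, so $x^*$ is a fixed point for every $\mu$. One may therefore expect a repaired theorem with a linear rate, however slowly $\mu_k$ decreases.

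In this paper, we show that this expectation is correct for up to three degenerate indices and false for four. Under the hypotheses of [6], we prove the following.

- With at most three degenerate indices and $\mu$ small, a step contracts the error in a ball of radius proportional to $\sqrt\mu$, by an explicit factor independent of $\mu$ (Theorem 3.4).
- There is a linear problem with four degenerate indices on which, for every bounded $\{\mu_k\}$, almost no starting point achieves error $o(\sqrt{\mu_k})$. For slowly varying parameters, the error has exact order $\sqrt{\mu_k}$ on an open set of starting points (Theorem 4.5).

Thus the elementary upper bound $O(\sqrt{\mu_k})$ of Proposition 3.3 cannot be improved in general.

The closest earlier result that we know is due to Ben Gharbia and Gilbert [7]. They proved that the plain Newton-min method converges for P-matrices of order at most two and can cycle from order three on. That method is nevertheless locally convergent. In our example the solution itself is unstable: for constant $\mu$, its basin of attraction has measure zero.

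The paper is arranged as follows. Section 2 collects properties of the smoothing and proves a lemma on matrices of order three. Section 3 states the algorithm and proves the upper bounds. Section 4 constructs the example. Section 5 contains concluding remarks.

## Properties of the smoothing and a matrix lemma

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Absolute values and inequalities of vectors are componentwise. A *P-matrix* is a matrix whose principal minors are all positive. By [8], $M$ is a P-matrix if and only if
$$\max_i x_i(Mx)_i>0\quad\text{for every }x\ne0.\tag{2}$$

Put $t=\lambda/4$, $h=2-\lambda/2$, $\nu=(4-\lambda)\mu$ and $\ell=a+(1-h)b$. Then
$$G(a,b)^2=t(a+b)^2+(1-t)(a-b)^2=\ell^2+h(2-h)b^2.\tag{3}$$
In particular, $G$ is the norm of an inner product on $\mathbb R^2$.

**Lemma 2.1.** *Let $p=(a,b)$ and $\mu>0$.*

*(a) The subdifferential $\partial G(0)$ is a convex subset of $[-1,1]^2$. It contains $(0,0)$, $(1,1-h)$, $(1-h,1)$ and $\nabla G_\mu(p)$, but not $(1,1)$.*

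*(b) We have $\nabla G_\mu(p)=O(\|p\|/\sqrt\mu)$, $\nabla^2G_\mu(p)=O(1/\sqrt\mu)$ and $0\le G(p)-\nabla G_\mu(p)^Tp\le\sqrt\nu$.*

*(c) We have $\varphi(a,b)=-hb+r$, where $r=G-\ell$ satisfies $0\le r\le|b|+2\max\{0,-\ell\}$. If $\ell>0$, then $r=h(2-h)b^2/(G+\ell)$.*

*Proof.* The set $\partial G(0)=\{v:v^Tp\le G(p)\text{ for all }p\}$ contains $0$ and all gradients of $G$, including those at $(1,0)$ and $(0,1)$. Also, $\nabla G_\mu=(G/G_\mu)\nabla G$ for $p\neq 0$, and $\nabla G_\mu(0)=0$. Since $G(\pm1,0)=G(0,\pm1)=1$ and $G(1,1)<2$, part (a) follows.

For (b), differentiate and use $G_\mu\ge\sqrt\nu$ and $G-G^2/G_\mu\le G_\mu-G\le\sqrt\nu$. Part (c) follows from (3). □

**Definition 2.2.** A *Stieltjes matrix* is a symmetric positive definite matrix $H$ with nonpositive off-diagonal entries. We write $\|z\|_H^2=z^THz$.

Such matrices are familiar as multipliers for repeated nonlinearities in control theory [9]. We use them through the following inequality.

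**Lemma 2.3.** *If $H$ is a Stieltjes matrix and $g_i=\sqrt{tz_i^2+(1-t)w_i^2}$, then $\|g\|_H^2\le t\|z\|_H^2+(1-t)\|w\|_H^2$.*

*Proof.* The Cauchy–Schwarz inequality gives $g_ig_j\ge tz_iz_j+(1-t)w_iw_j$, with equality for $i=j$. Multiply by $H_{ij}$ and sum. □

The next lemma explains the role of the number three. A diagonal $H$ would not suffice, because P-matrices of order three need not be diagonally stable [10].

**Lemma 2.4.** *Let $C$ be a real matrix of order $m\le3$. Suppose that every $z\ne0$ has an index $i$ with $|(Cz)_i|<|z_i|$. Then there are a Stieltjes matrix $H$ and a diagonal matrix $\Theta$ with entries $\pm1$ such that $\|\Theta Cz\|_H<\|z\|_H$ for all $z\ne0$.*

*Proof.* We may take $m=3$, by padding $C$ with zeros and restricting $H$ and $\Theta$ afterwards. The linear forms $a_i(z)=(z+Cz)_i$ and $b_i(z)=(z-Cz)_i$ satisfy
$$\max_i a_i(z)b_i(z)>0\quad\text{for all }z\ne0,\tag{4}$$
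and $\|z\|_H^2-\|Cz\|_H^2=a^THb$. Changing the sign of row $i$ of $C$ exchanges $a_i$ with $b_i$. We must therefore make the quadratic form $a^THb$ positive definite after some exchanges. Property (4) is preserved by exchanges and by positive rescaling of any of the six forms.

*Step 1: a block-diagonal solution.* Take any six forms satisfying (4). Let $D_J$ be the determinant whose $i$-th row is $b_i$ for $i\in J$ and $a_i$ otherwise. We claim that if
$$\max\{D_1D_{23},D_2D_{13}\}\ge\max\{D_3D_{12},D_\emptyset D_{123}\},\tag{5}$$
then $a^THb$ is positive definite for some symmetric positive definite $H$ with $H_{13}=H_{23}=0$.

By (4), we can use $a$ as coordinates. Then $b=Na$, where $N$ is a P-matrix with principal minors $D_J$, and $D_\emptyset=1$. Write $N=\begin{pmatrix}A&u\\v^T&D_3\end{pmatrix}$. The matrix $A$ has positive trace and determinant, so its eigenvalues have positive real parts. Let
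$$f(s)=D_3-v^T(sI+A)^{-1}u=\frac{D_3s^2+(D_{13}+D_{23})s+D_{123}}{s^2+(D_1+D_2)s+D_{12}}.$$
For real $\sigma$, the number $\operatorname{Re}f(\mathrm i\sigma)$ has the sign of
$$\Big(\sqrt{D_3}\,\sigma^2-\sqrt{D_{12}D_{123}}\Big)^2+\sigma^2\Big[(D_1+D_2)(D_{13}+D_{23})-\big(\sqrt{D_{123}}-\sqrt{D_3D_{12}}\big)^2\Big].$$
The bracket is positive by (5). Hence $\operatorname{Re}f(\mathrm i\sigma)>0$ for all $\sigma\in\mathbb R\cup\{\infty\}$.

By the strict Kalman–Yakubovich–Popov lemma [11, Theorem 1], which needs no controllability, this inequality yields a symmetric $P$ such that
$$\xi^TP(A\xi+u\eta)+\eta(v^T\xi+D_3\eta)>0\quad\text{for all }(\xi,\eta)\ne0.$$
Taking $\eta=0$ and applying Lyapunov's theorem shows that $P$ is positive definite. So $H=\operatorname{diag}(P,1)$ proves the claim.

Positive rescaling of a form preserves (5). Exchanging $a_1$ with $b_1$ exchanges the two sides of (5). It remains to control the sign of $H_{12}$.

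*Step 2: the obstruction to a diagonal solution.* If a nonnegative combination of the products $a_ib_i$ is positive definite, then so is a positive combination, and a diagonal $H$ works.

Otherwise, separation gives a nonzero positive semidefinite matrix $X$ whose trace pairing with each quadratic form $a_ib_i$ is nonpositive, as in [12]. Symmetric matrices of order three form a six-dimensional space. We can therefore move $X$, keeping its trace and these three pairings fixed, until it is singular. Thus $X=\operatorname{Re}(\zeta\zeta^*)$ for some $\zeta\in\mathbb C^3$. By (4), $X$ has rank two.

Put $\hat a_i=a_i(\zeta)$, $\hat b_i=b_i(\zeta)$ and $\langle p,q\rangle=\operatorname{Re}(p\bar q)$. Then $\langle\hat a_i,\hat b_i\rangle\le0$. Pairing $a^THb$ with $X$ shows that any $H$ from Step 1 satisfies
$$H_{12}\big(\langle\hat a_1,\hat b_2\rangle+\langle\hat a_2,\hat b_1\rangle\big)>0.\tag{6}$$

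*Step 3: choosing the indices.* The vector $z(\theta)=\operatorname{Im}(e^{-\mathrm i\theta}\zeta)$ never vanishes. Along it, $a_ib_i$ is a nonpositive constant plus a sinusoid of period $\pi$. So $a_ib_i$ is positive on a possibly empty open arc of $\mathbb R/\pi\mathbb Z$ of length at most $\pi/2$. The endpoints of a nonempty arc are the arguments of $\hat a_i$ and $\hat b_i$.

By (4), the three arcs cover the circle, but no two of them can. Hence we may number them cyclically and lift them to intervals $(l_i,r_i)$ with
$$l_i<l_{i+1}<r_i<r_{i+1},\qquad(l_{i+3},r_{i+3})=(l_i+\pi,r_i+\pi).$$
After exchanges, $\hat a_i=\epsilon_i|\hat a_i|e^{\mathrm ir_i}$ with $\epsilon_i=\pm1$. Positivity of $a_ib_i$ on the arc forces $\hat b_i=-\epsilon_i|\hat b_i|e^{\mathrm il_i}$. Since $\epsilon_{i+3}=-\epsilon_i$, a cyclic renumbering gives $\epsilon_1\epsilon_2=-1$.

The angles $r_2-r_1$, $l_2-l_1$ and $r_1-l_2$ lie in $(0,\pi/2)$. The angle $r_2-l_1$ lies in $(\pi/2,\pi)$, because the first two arcs overlap and the third covers the rest. Consequently,
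$$\langle\hat a_1,\hat a_2\rangle<0,\qquad\langle\hat b_1,\hat b_2\rangle<0,\qquad\langle\hat a_1,\hat b_2\rangle>0>\langle\hat a_2,\hat b_1\rangle.$$
If (5) held, we could rescale $b_1$ so that the sum in (6) vanishes, a contradiction. Therefore (5) holds after exchanging $a_1$ with $b_1$. The sum in (6) then becomes $\langle\hat b_1,\hat b_2\rangle+\langle\hat a_2,\hat a_1\rangle<0$. Hence $H_{12}<0$, and $H$ is a Stieltjes matrix. □

## Algorithm and convergence theory

Put $K_\mu(x)=-\Phi_\mu'(x)$ and $T_\mu(x)=x+K_\mu(x)^{-1}\Phi(x)$. The following is the algorithm of [6], except that we also allow sequences that do not tend to zero.

**Algorithm 3.1.** Given $x^0$ and positive numbers $\mu_0,\mu_1,\dots$, set $x^{k+1}=T_{\mu_k}(x^k)$.

The rows of $K_\mu(x)$ are
$$(1-\xi_i)e_i^T+(1-\chi_i)\nabla F_i(x)^T,\tag{7}$$
with $(\xi_i,\chi_i)=\nabla G_\mu(x_i,F_i(x))$.

The C-subdifferential $\partial_C\Phi(x)$ is the product of the Clarke gradients of the components. Since $G$ is convex, the chain rule shows that $-\partial_C\Phi(x)$ consists exactly of the matrices with rows (7) and $(\xi_i,\chi_i)\in\partial G(x_i,F_i(x))$. The disc in [6, Proposition 3.2] is only an outer estimate of $\partial G(0)$.

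We use the hypotheses of [6].

**H1.** The NCP has a solution $x^*$.

**H2.** $F'$ is locally Lipschitz continuous.

**H3.** Every matrix in $\partial_C\Phi(x^*)$ is nonsingular.

Let $\mathcal A=\{i:x_i^*>0\}$ and $\mathcal N=\{i:F_i(x^*)>0\}$. Let $\mathcal D$ be the set of degenerate indices, and put $J=F'(x^*)$. The next two results are routine, and we include their short proofs.

**Lemma 3.2.** *Under H1 and H3, $J_{\mathcal{AA}}$ is nonsingular and $M=J_{\mathcal{DD}}-J_{\mathcal{DA}}J_{\mathcal{AA}}^{-1}J_{\mathcal{AD}}$ is a P-matrix.*

*Proof.* For $s\in[0,1]^{\mathcal D}$, form the matrix with rows $e_i^TJ$ on $\mathcal A$, $e_i^T$ on $\mathcal N$, and $s_ie_i^TJ+(1-s_i)e_i^T$ on $\mathcal D$. By Lemma 2.1(a), $-h$ times this matrix lies in $\partial_C\Phi(x^*)$. Its determinant therefore has a constant nonzero sign. At the vertices of the cube, the determinants are $\det J_{\mathcal{AA}}$ times the principal minors of $M$, including the empty minor $1$. □

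**Proposition 3.3.** *Assume H1–H3. For small $\mu$ and $\|x-x^*\|$, the point $T_\mu(x)$ is defined and*
$$\|T_\mu(x)-x^*\|\le c\big(\sqrt\mu+\|x-x^*\|^2\big).\tag{8}$$
*If $\|x^0-x^*\|$ and $\sup_k\mu_k$ are small and $\mu_k\to0$, then $x^k\to x^*$. If also $\mu_k/\mu_{k+1}$ is bounded, then $\|x^k-x^*\|=O(\sqrt{\mu_k})$.*

*Proof.* By Lemma 2.1(a), $-K_\mu(x)$ approaches the compact set $\partial_C\Phi(x^*)$ as $(x,\mu)\to(x^*,0)$. Its inverse is thus uniformly bounded. Let $p=(x_i,F_i(x))$ and $p^*=(x^*_i,F_i(x^*))$. Component $i$ of $K_\mu(x)(T_\mu(x)-x^*)$ equals
$$\varphi(p)-\nabla\varphi_\mu(p)^T(p-p^*)+O(\|x-x^*\|^2).$$
If $p^*=0$, apply Lemma 2.1(b). Otherwise $\varphi_\mu(p)$ is smooth in $(p,\mu)$ near $(p^*,0)$, and the expression is $O(\mu+\|x-x^*\|^2)$. This proves (8), and convergence follows.

Finally, $u_k=\|x^k-x^*\|/\sqrt{\mu_k}$ satisfies $u_{k+1}\le c'(1+\|x^k-x^*\|u_k)$, so it is bounded. □

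Let $C=(I-M)(I+M)^{-1}$, with $M$ from Lemma 3.2, and let
$$\rho=\max\{\sigma\ge0:|Cz|\ge\sigma|z|\text{ for some }z\ne0\}.$$
This is Rump's sign-real spectral radius of $C$ [13]. We set $\rho=0$ if $\mathcal D$ is empty. For $z=(I+M)x$ we have $z_i^2-(Cz)_i^2=4x_i(Mx)_i$, so (2) gives $\rho<1$.

**Theorem 3.4.** *Assume H1–H3 and $|\mathcal D|\le3$, with $n$ arbitrary. Let*
$$\sqrt{\lambda/4+(1-\lambda/4)\rho^2}<\kappa<1.\tag{9}$$
*There are a norm $\|\cdot\|_*$ and $\eta>0$ such that*
$$\|T_\mu(x)-x^*\|_*\le\kappa\|x-x^*\|_*\quad\text{if }0<\mu\le\eta\text{ and }\|x-x^*\|_*\le\eta\sqrt\mu.$$
*Consequently, if $\sigma\kappa^{2k}\le\mu_k\le\eta$ for some $\sigma>0$ and all $k$, and $\|x^0-x^*\|_*\le\eta\sqrt\sigma$, then Algorithm 3.1 converges q-linearly with factor $\kappa$ in this norm.*

*Proof.* Choose $\rho'>\rho$ with $\kappa_0=\sqrt{t+(1-t)\rho'^2}<\kappa$. Lemma 2.4, applied to $C/\rho'$, gives $H$ and $\Theta$ with $\|\Theta Cz\|_H\le\rho'\|z\|_H$.

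Let $K_*$ have rows $e_i^T(I+J)$ on $\mathcal D$, $he_i^TJ$ on $\mathcal A$, and $he_i^T$ on $\mathcal N$. It is nonsingular by H3. For $v=x-x^*$, write $K_*v=(z,u)$, where $z$ collects the components in $\mathcal D$. Put $g_i=G(v_i,(Jv)_i)$ for $i\in\mathcal D$.

Eliminating $v_{\mathcal A}$ and $v_{\mathcal N}$ gives $(Jv)_{\mathcal D}=Mv_{\mathcal D}+O(\|u\|)$. Hence $(v-Jv)_{\mathcal D}=Cz+O(\|u\|)$, and by (3),
$$g_i=\sqrt{tz_i^2+(1-t)(\Theta Cz)_i^2}+O(\|u\|).$$
Lemma 2.3 yields $\|g\|_H\le\kappa_0\|z\|_H+L\|u\|$ for some $L>0$. Define $\|v\|_*=\|z\|_H+(L/\kappa_0)\|u\|$.

In the stated range of $x$ and $\mu$, with $\eta\le1$, Lemma 2.1(b) and H2 give
$$K_\mu(x)=K_*+O(\eta),\qquad\Phi(x)=(g,0)-K_*v+O(\|v\|^2).$$
Therefore $K_*(T_\mu(x)-x^*)=(g,0)+O(\eta\|v\|)$, and
$$\|T_\mu(x)-x^*\|_*\le(\kappa_0+O(\eta))\|v\|_*.$$
Take $\eta$ small. The last assertion follows by induction. □

The threshold in (9) cannot be lowered in general. For $F(x)=cx$ with $n=1$ and $c>0$, it equals $\lim_{x\to0}|T_\mu(x)|/|x|$.

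## A problem with four degenerate indices

We start from a singular matrix with zero row and column sums. Close to the solution, the triangle inequality for $G$ makes the mean of the coordinates increase whenever they are unequal. An unstable rotation keeps them unequal. This growth survives a small perturbation to a P-matrix.

Consider the orthonormal basis
$$q_0=\tfrac12(1,1,1,1)^T,\qquad q_1=\tfrac1{\sqrt{20}}(3,1,-1,-3)^T,$$
$$q_2=\tfrac12(1,-1,-1,1)^T,\qquad q_3=\tfrac1{\sqrt{20}}(1,-3,3,-1)^T.$$
Let $\Pi$ be the orthogonal projector onto $U=\operatorname{span}\{q_2,q_3\}$, and define
$$R=q_2q_3^T-q_3q_2^T,\qquad B_0=q_1q_1^T+R,\qquad B=B_0-\delta\Pi.$$
With $\mathbf 1=(1,1,1,1)^T$, we have $B\mathbf 1=0$ and $\mathbf 1^TB=0$. Put
$$S(x)=\tfrac14\mathbf 1^Tx,\qquad V(x)=q_1^Tx,\qquad W(x)=\|\Pi x\|.$$
Throughout this section,
$$F(x)=Mx,\quad\text{where $M$ is a P-matrix with }\|M-\alpha B\|\le\varepsilon.\tag{10}$$

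The positive parameters are chosen successively: $\delta\le1/4$ sufficiently small given $\lambda$, then $\alpha$ sufficiently small, then $\varepsilon\le\alpha^2$ sufficiently small. Constants in $O(\cdot)$ depend only on $\lambda$. We will use the inequality
$$W((I-h\alpha B)x)\ge(1+h\alpha\delta)W(x).\tag{11}$$

**Lemma 4.1.** *The matrix $M=\alpha B+\varepsilon I$ satisfies (10). Every problem (10) has the unique solution $x^*=0$ and satisfies H1–H3. Its map $T_\mu$ is defined everywhere, and $\|T_\mu(x)\|\le c_M\sqrt\mu$ for all $x$ and $\mu$.*

*Proof.* The diagonal entries of $B_0$ are positive. Its principal minors of order two are $R_{ij}^2$, which are positive because the four ratios $q_{3i}/q_{2i}$ are distinct. The same minors of $B$ are therefore positive for small $\delta$. Also, $\det B=0$ and $\operatorname{adj}B=(1+\delta^2)q_0q_0^T$. So all principal minors of $B$ are nonnegative, and $\alpha B+\varepsilon I$ is a P-matrix.

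Uniqueness follows from (2). By Lemma 2.1(a), the two coefficients in (7) are nonnegative and not both zero. Thus (2) also gives H3.

Finally, $-K_\mu(x)\in\partial_C\Phi(0)$ for every $x$, so its inverse is uniformly bounded. The components of $K_\mu(x)T_\mu(x)$ have the form $G(p)-\nabla G_\mu(p)^Tp$, and Lemma 2.1(b) applies. □

**Lemma 4.2.** *There is $\tau>0$, depending only on $\lambda$, with the following property. If $\{\mu_k\}$ is bounded and $0<\|x^k\|\le\varepsilon\sqrt{\mu_k}$ for all large $k$, then, for all large $k$, the point $x^k$ lies in the convex cone*
$$\mathcal C=\{x:S(x)>0,\ x\ge\tau S(x)\mathbf 1\}.$$

*Proof.* Suppose $0<\|x\|\le\varepsilon\sqrt\mu$. Put $x^+=T_\mu(x)$ and $g_i(x)=G(x_i,\alpha(Bx)_i)$. Lemma 2.1(b) gives $K_\mu(x)=I+\alpha B+O(\varepsilon)$, so
$$x^+=(I+\alpha B)^{-1}g(x)+O(\varepsilon\|x\|)=|x|+O(\alpha\|x\|).\tag{12}$$
After one such step, $S$ is positive and the normalized iterates $y=x/S(x)$ lie in a compact set
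$$Y=\{y:S(y)=1,\ y\ge-c_0\alpha\mathbf 1\}.$$
For $y\in Y$, Lemma 2.1(c) gives $g(y)=y+(1-h)\alpha By+r$, where $r\ge0$ and $r=O(\alpha)$. Normalizing (12), we obtain
$$y^+=y-h\alpha By+r-S(r)y+O(\alpha^2).\tag{13}$$

Fix $c_1>0$ such that $\|y^+-y\|\le c_1\alpha$ and $S(r)\le c_1\alpha$. Put $L=8c_1/h$, and choose $\tau\in(0,1/4]$ with $L\tau\le1/24$. Define
$$\beta(y)=\min\{y_1,y_2,y_3,y_4,\tau\},\qquad Y_1=\{y\in Y:W(y)+L\beta(y)\ge1/12\}.$$
On $Y_1$ we have $W\ge1/24$.

*Step 1: small coordinates increase when $W(y)\le1/8$.* We have $By=y-\mathbf 1+(B-I)\Pi y$, and the last term has norm at most $2W(y)$. So $y_i\le2\tau$ implies $(By)_i\le-1/4$. In that case (13) gives
$$y_i^+\ge y_i+h\alpha/4-2\tau c_1\alpha-O(\alpha^2)\ge y_i+h\alpha/8.$$
The other coordinates remain above $\tau$. Hence
$$W(y)\le1/8\quad\Longrightarrow\quad\beta(y^+)\ge\min\{\beta(y)+h\alpha/8,\ \tau\}.\tag{14}$$

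*Step 2: $Y_1$ is invariant.* If $W(y)>1/8$, then $W(y^+)+L\beta(y^+)\ge1/8-O(\alpha)$, so $y^+\in Y_1$. Now let $y\in Y_1$ and $W(y)\le1/8$. There are two cases.

1. If $\beta(y)<\tau/2$, then $L\beta$ gains at least $c_1\alpha$ by (14), while $W$ loses at most $c_1\alpha$.
2. If $\beta(y)\ge\tau/2$, then $r=O(\alpha^2)$ by Lemma 2.1(c). By (11) and (13), $W(y^+)\ge W(y)+h\alpha\delta/24-O(\alpha^2)\ge W(y)$. By (14), $\beta$ does not decrease.

In both cases $y^+\in Y_1$.

*Step 3: the iterates grow on $Y_1$.* Since $\mathbf 1^TB=0$, the triangle inequality gives
$$S\big((I+\alpha B)^{-1}g(y)\big)=\tfrac14\sum_iG(y_i,\alpha(By)_i)\ge G(1,0)=1.$$
Equality requires each pair $(y_i,\alpha(By)_i)$ to be a nonnegative multiple of $(1,0)$. This forces $By=0$, which is impossible on $Y_1$. By compactness, the left side is at least $1+2\gamma$ on $Y_1$, with $\gamma>0$ independent of $\varepsilon$. For small $\varepsilon$, (12) then gives $S(x^+)\ge(1+\gamma)S(x)$.

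The sequence in the statement is bounded, so its normalized tail never enters $Y_1$. By Step 2, $W(y^k)\le1/8$ for all large $k$. By (14), $\beta(y^k)=\tau$ eventually. □

**Lemma 4.3.** *Let $\{\mu_k\}$ be bounded. The starting points for which $\|x^k\|\le\varepsilon\sqrt{\mu_k}$ for all large $k$ form a Lebesgue null set.*

*Proof.* Let $x$ lie in the convex set $\mathcal C_\mu=\{x\in\mathcal C:\|x\|\le\varepsilon\sqrt\mu\}$. Then $F_i(x)=O(\alpha x_i)$. At the pairs $(x_i,F_i(x))$, we thus have $\partial_a\varphi=-r/G=O(\alpha^2)$ and $\partial_b\varphi=-h+O(\alpha)$. Hence $\Phi'(x)=-h\alpha B+O(\alpha^2)$.

Moreover, $K_\mu(x)^{-1}=I+O(\alpha)$, its derivative is $O(1/\sqrt\mu)$, and $\Phi(x)=O(\varepsilon\sqrt\mu)$. Therefore
$$T_\mu'(x)=I-h\alpha B+O(\alpha^2)\quad\text{on }\mathcal C_\mu.\tag{15}$$

Let two points of $\mathcal C_\mu$ have a difference $v$ with $\|v-\Pi v\|\le W(v)$. By (11) and (15), the difference $v^+$ of their images satisfies
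$$W(v^+)\ge(1+h\alpha\delta/2)W(v),\qquad\|v^+-\Pi v^+\|\le(1+O(\alpha^2))W(v)\le W(v^+).$$

Let $N_j$ be the Borel set of values of $x^j$ for which $x^k\in\mathcal C_{\mu_k}$ for all $k\ge j$. Two distinct points of $N_j$ whose difference lies in $U$ would generate bounded sequences that separate exponentially. So $N_j$ meets each translate of $U$ at most once. By Fubini's theorem, it is null.

It remains to pull these sets back to time zero. Every row of $B$, and hence of $M$, has a nonzero off-diagonal entry. Thus $T_\mu$ is real analytic outside four subspaces $\{x_i=(Mx)_i=0\}$ of codimension two. The complement of these subspaces is connected, and $\det T_\mu'$ is not identically zero there, by (15). So $T_\mu$ is a local diffeomorphism outside a null set, and preimages of null sets are null.

By Lemma 4.2, each starting point in question has $x^j\in N_j\cup\{0\}$ for some $j$. These points therefore lie in a countable union of null sets. □

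Lemma 4.3 does not prevent occasional close approaches to the solution. The next lemma excludes them on an open set of starting points.

**Lemma 4.4.** *There are a nonempty open set $\mathcal O\subset\mathbb R^4$ and constants $c,c'>0$ with the following property. If $|\mu_{k+1}/\mu_k-1|\le\varepsilon$ for all $k$ and $x^0\in\sqrt{\mu_0}\,\mathcal O$, then $c\sqrt{\mu_k}\le\|x^k\|\le c'\sqrt{\mu_k}$ for all $k$.*

*Proof.* For $a>0$, define
$$\Gamma(a)=a-\sqrt{1+a^2},\qquad\omega(a)=\frac1{\Gamma'(a)}=1+a^2+a\sqrt{1+a^2},\qquad\psi(a)=\frac{2-h}a-h\omega'(a).$$
We have $\omega\ge1$ and $\omega'\ge1$. Choose $0<a_-<a_+$ with $\psi>0$ on $(0,2a_-]$ and $\psi<0$ on $[a_+/2,\infty)$. All estimates below are taken on the box $Q=[a_-/4,4a_+]^4$.

Put $y^k=x^k/\sqrt{(4-\lambda)\mu_k}$. Let $T$, $K$, $\Phi$ and $\varphi_\mu$ now refer to $M=\alpha B$ and $\nu=1$. With $b=\alpha By$,
$$K(y)=\operatorname{diag}(\Gamma'(y_i))+O(\alpha),\qquad\Phi(y)=-hb+O(\|b\|^2).$$
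These estimates and homogeneity give
$$T(y)-y=-h\operatorname{diag}(\omega(y_i))b+O(\alpha\|b\|),\qquad y^{k+1}=T(y^k)+O(\varepsilon).\tag{16}$$
We will keep the iterates near the diagonal, away from the diagonal itself, and between two levels.

*Step 1: staying near the diagonal.* Consider the differential equation
$$\dot y=-\operatorname{diag}(\omega(y_i))B_0y,\tag{17}$$
and the functions
$$s(y)=\Gamma^{-1}\Big(\tfrac14\sum_i\Gamma(y_i)\Big),\qquad E(y)=\sum_i\int_{s(y)}^{y_i}(a-s(y))\Gamma'(a)\,da.$$
Along solutions, $s$ is constant and $\dot E=-(y-s\mathbf 1)^TB_0y=-V^2$.

For small $E_0>0$, the set
$$X=\{y>0:a_-/2\le s(y)\le2a_+,\ E(y)\le3E_0\}$$
is compact and forward invariant, and $|y_i-s(y)|=O(\sqrt{E_0})$ on it. We choose $E_0$ depending only on $\lambda$. In particular, we require $|y_i-s(y)|\le a_-/8$, so that $X$ lies in the interior of $Q$.

We claim that a solution in $X$ with $E>0$ strictly decreases $E$ over a time interval of length $4\pi$. Otherwise $V\equiv0$ on that interval. Then $y=S(y)\mathbf 1+u$ with $0\ne u\in U$, and
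$$\dot u=-\omega(S(y))Ru+O(\|u\|^2).$$
For small $E_0$, the vector $u$ turns in one direction with angular speed at least $1/2$. At some time, therefore, $u=\|u\|q_3$. Since $Rq_3=q_2$ and $\sum_iq_{1i}q_{2i}q_{3i}=3/10$, at that time
$$\dot V=-\tfrac3{10}\omega'(S(y))\|u\|^2+O(\|u\|^3)\ne0,$$
a contradiction.

By compactness, there is $\gamma_0>0$ such that every solution starting in $X$ with $E\le E_0$ has $E\le E_0-\gamma_0$ from time $4\pi$ on.

*Step 2: staying off the diagonal.* Put $Z=W^2-V^2$ and $d=\sqrt{V^2+W^2}$. By (16),
$$T(y)-y=-h\alpha\,\omega(S(y))By+O(\alpha d^2+\alpha^2d).$$
Hence, with $c_2$ depending only on $\lambda$,
$$Z(T(y))-Z(y)\ge\alpha\big[2h(\delta W^2+V^2)-c_2d^3\big]-O(\alpha^2).\tag{18}$$
We take $E_0$ small enough that $c_2d\le h/4$ on $X$. After choosing $\delta$ and before choosing $\alpha$, we fix a small $w>0$ with $2c_2w\le h\delta$.

Let $y\in X$ and $w^2\le Z(y)\le2w^2$, so that $d\ge w$. If $V^2\ge d^2/4$, the bracket in (18) is at least $hd^2/4$. Otherwise $d^2<2Z\le4w^2$, and the bracket is at least $h\delta d^2$. In both cases $Z$ increases in the actual step (16).

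If $Z>2w^2$, a step changes it by only $O(\alpha)$. So the condition $Z\ge w^2$ is preserved by every step taken from $X$.

*Step 3: staying between two levels.* Let
$$\Sigma(y)=-\sum_i\varphi_\mu(y_i,b_i)=4\Gamma(s(y))+O(\alpha).$$
Then $\nabla\Sigma^T=\mathbf 1^TK$, so $\nabla\Sigma(y)^T(T(y)-y)=\sum_i\varphi(y_i,b_i)$. Since $\sum_ib_i=0$, Lemma 2.1(c) gives
$$\sum_i\varphi(y_i,b_i)=\frac{h(2-h)}2\sum_i\frac{b_i^2}{y_i}+O(\|b\|^3).$$
Also, $\nabla^2\Sigma=\operatorname{diag}(\Gamma''(y_i))+O(\alpha)$ and $\Gamma''=-\omega'/\omega^2$. Taylor's formula and (16) now yield
$$\Sigma(T(y))-\Sigma(y)=\frac h2\sum_i\psi(y_i)b_i^2+O(\alpha\|b\|^2).\tag{19}$$

Let $y\in X$ and $Z(y)\ge w^2$, so that $\|b\|\ge\alpha d\ge\alpha w$. If $\Sigma(y)$ is within $O(\alpha)$ of $4\Gamma(a_-)$, then all $y_i\le2a_-$. In this case (19) is at least a positive constant times $\alpha^2w^2$, which dominates the error $O(\varepsilon)$ in (16). Near $4\Gamma(a_+)$, all $y_i\ge a_+/2$, and the same argument shows that $\Sigma$ decreases.

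A step changes $\Sigma$ by $O(\alpha)$. Thus the condition $4\Gamma(a_-)\le\Sigma\le4\Gamma(a_+)$ is preserved.

*Step 4: induction.* Suppose $y^k$ satisfies
$$E\le E_0,\qquad Z\ge w^2,\qquad4\Gamma(a_-)\le\Sigma\le4\Gamma(a_+),\qquad y^k\in Q.\tag{20}$$
Then $s(y^k)$ is within $O(\alpha)$ of $[a_-,a_+]$. Let $N=\lceil4\pi/(h\alpha)\rceil$.

By (16), the iteration is Euler's method for (17) with step $h\alpha$ and error $O(\alpha\delta+\alpha^2)$ per step. By the discrete Gronwall inequality, for $0\le j\le N$ the point $y^{k+j}$ lies within $O(\delta+\alpha)$ of the solution from $y^k$ at time $jh\alpha$.

For small $\delta$ and $\alpha$, Step 1 shows that all these points lie in $X$ and that $E(y^{k+N})\le E_0$. Steps 2 and 3 preserve the other inequalities. So $y^{k+N}$ satisfies (20), and all later iterates lie in $Q$.

For small $w$, the point $\frac12(a_-+a_+)\mathbf 1+2wq_2$ is interior to the set defined by (20). Take $\mathcal O$ to be a small neighborhood of this point, multiplied by $\sqrt{4-\lambda}$. □

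Lemmas 4.1, 4.3 and 4.4 together prove our main result.

**Theorem 4.5.** *For every $\lambda\in(0,4)$ there are a $4\times4$ P-matrix $M$, positive constants $\varepsilon,c,c'$ and a nonempty open set $\mathcal O$ with the following properties. The problem $F(x)=Mx$ satisfies H1–H3 at its unique solution $0$, and Algorithm 3.1 is defined for every starting point and every positive sequence $\{\mu_k\}$. Moreover:*

*(a) We always have $\|x^{k+1}\|\le c'\sqrt{\mu_k}$.*

*(b) For every bounded sequence $\{\mu_k\}$ and almost every $x^0\in\mathbb R^4$,*
$$\|x^k\|>\varepsilon\sqrt{\mu_k}\quad\text{for infinitely many }k.$$

*(c) If $|\mu_{k+1}/\mu_k-1|\le\varepsilon$ for all $k$ and $x^0\in\sqrt{\mu_0}\,\mathcal O$, then*
$$c\sqrt{\mu_k}\le\|x^k\|\le c'\sqrt{\mu_k}\quad\text{for every }k.$$

By (10), the conclusions hold for an open set of matrices. Appending uncoupled components $F_i=x_i$ or $F_i=x_i+1$ extends the lower bounds to any $n\ge|\mathcal D|\ge4$.

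**Corollary 4.6.** *The following hold for the problem of Theorem 4.5.*

*(a) For constant $\mu_k$, almost no starting point gives convergence to the solution.*

*(b) For $\mu_k=\mu_0q^k$ with $0<q<1$, almost every starting point gives $\limsup_k\|x^k\|^{1/k}=\sqrt q$.*

*(c) For every positive sequence $\theta_k\to0$, there is a nonincreasing sequence $\mu_k\to0$, with $\mu_0$ as small as desired, such that $\|x^k\|/\theta_k\to\infty$ on a nonempty open set of starting points and $\limsup_k\|x^k\|/\theta_k=\infty$ almost everywhere.*

*Proof.* Parts (a) and (b) follow from Theorem 4.5(a) and (b). For (c), take any $\sigma>0$ and put
$$\mu_k=\sigma\sup_j\theta_j(1-\varepsilon)^{\max\{k-j,0\}}.$$
Then $\mu_k\to0$, $1-\varepsilon\le\mu_{k+1}/\mu_k\le1$ and $\sqrt{\mu_k}/\theta_k\ge\sqrt{\sigma/\theta_k}\to\infty$. Apply Theorem 4.5(b) and (c). □

The experiments of [6] use $q=1/2$ and $q=1/100$. On our problem these choices give, almost everywhere, the exact R-linear factors $1/\sqrt2$ and $1/10$.

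Homogeneity and uniqueness of the solution also make $\|\Phi(x)\|$ comparable to $\|x\|$. In the setting of Theorem 4.5(c), the stopping test $\|\Phi(x^k)\|<\mathrm{tol}$ therefore cannot succeed until $\mu_k=O(\mathrm{tol}^2)$, with a constant depending on $M$ and $\lambda$.

## Concluding remarks

Under H1–H3, a solution with at most three degenerate indices attracts the Jacobian smoothing iteration for every small fixed parameter, with a linear factor independent of that parameter. With four degenerate indices its basin can be null, and the rate $\sqrt{\mu_k}$ cannot be improved. A general rate guarantee must therefore control how fast $\mu_k$ decreases, as the adaptive rules of [3, 4, 5] do. Our example does not affect the results for those methods.

Our matrix depends on $\lambda$, and we have not computed numerical thresholds for $\delta$, $\alpha$ and $\varepsilon$ or run numerical experiments. It remains open whether one matrix can serve for all $\lambda\in(0,4)$. We also do not know whether, for slowly varying parameters, the lower bound holds at all large $k$ for almost every starting point.

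## References

[1] Ferris MC, Pang JS. Engineering and economic applications of complementarity problems. *SIAM Review*, 39(4): 669–713, 1997.

[2] Kanzow C, Kleinmichel H. A new class of semismooth Newton-type methods for nonlinear complementarity problems. *Computational Optimization and Applications*, 11(3): 227–251, 1998.

[3] Chen X, Qi L, Sun D. Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities. *Mathematics of Computation*, 67(222): 519–540, 1998.

[4] Kanzow C, Pieper H. Jacobian smoothing methods for nonlinear complementarity problems. *SIAM Journal on Optimization*, 9(2): 342–373, 1999.

[5] Sánchez W, Pérez R, Martínez HJ. A global Jacobian smoothing algorithm for nonlinear complementarity problems. *Revista Integración*, 39(2): 191–215, 2021.

[6] Arenas F, Martínez HJ, Pérez R. A local Jacobian smoothing method for solving Nonlinear Complementarity Problems. *Universitas Scientiarum*, 25(1): 149–174, 2020.

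[7] Ben Gharbia I, Gilbert JC. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, 134: 349–364, 2012.

[8] Fiedler M, Pták V. On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Mathematical Journal*, 12: 382–400, 1962.

[9] D'Amato FJ, Rotea MA, Megretski AV, Jönsson UT. New results for analysis of systems with repeated nonlinearities. *Automatica*, 37(5): 739–747, 2001.

[10] Kraaijevanger JFBM. A characterization of Lyapunov diagonal stability using Hadamard products. *Linear Algebra and its Applications*, 151: 245–254, 1991.

[11] Rantzer A. On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters*, 28(1): 7–10, 1996.

[12] Barker GP, Berman A, Plemmons RJ. Positive diagonal solutions to the Lyapunov equations. *Linear and Multilinear Algebra*, 5(4): 249–256, 1978.

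[13] Rump SM. Theorems of Perron–Frobenius type for matrices without sign restrictions. *Linear Algebra and its Applications*, 266: 1–42, 1997.
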